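# COST APPROXIMATION WITHOUT LINE SEARCHES: THE EXACT STEP LENGTH CONDITION FOR STATIONARY ACCUMULATION POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost approximation algorithm minimizes the sum of a differentiable and a convex function by solving monotone subproblems. For step lengths $\ell_t\to0$ with a divergent sum, Patriksson proved, under Lipschitz and strong monotonicity assumptions, that a bounded sequence of iterates has at least one stationary accumulation point. We determine which step lengths make all accumulation points stationary. We assume that the iterates and subproblem solutions are bounded and that the gradient has a given modulus of continuity. The approximating mappings are equicontinuous, and either have a given degree of monotonicity or are gradients of convex functions. The answer is a summability condition. It is sufficient in every dimension, necessary from dimension three on, and necessary in the plane for Hölder exponents $\nu<1$. For such exponents and strongly monotone mappings it reads $\sum\ell_t^{(1+\nu)/(1-\nu)}<\infty$. One function of two variables makes steepest descent fail, from a suitable starting point, for every sequence that violates it. No predetermined sequence works for all $C^1$ functions in the plane. For the Frank–Wolfe method with a Lipschitz gradient, in dimension four or more, the exact condition is square summability.

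**Key words.** cost approximation, divergent series step lengths, Hölder continuous gradient, Frank–Wolfe method, Whitney extension

**AMS subject classifications.** 90C30, 49M37, 65K05

## 1. Introduction.

Let $u:\Re^n\to\Re\cup\{+\infty\}$ be a closed proper convex function, and let $f$, which need not be convex, have a continuous gradient on an open set containing dom $u$. We study the problem

$$\text{[NDP]}\qquad \min_{x\in\Re^n}\ T(x):=f(x)+u(x).$$

Its *stationary points* form the set $\Omega:=\{x\mid 0\in\nabla f(x)+\partial u(x)\}$.

Patriksson's convergence theorem for the cost approximation (CA) algorithm [Pat98, Thm. 4.4] assumes that $\nabla f$ is Lipschitz continuous and that the approximating mappings are uniformly strongly monotone and Lipschitz continuous. Of its four step length rules, only the divergent series rule uses neither function values nor problem constants. For this rule, the theorem gives a bounded sequence of iterates at least one accumulation point in $\Omega$. Later work, reviewed in section 5, gives sufficient conditions under which all accumulation points of particular CA methods are stationary. We give a condition that is necessary as well as sufficient.

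A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(1)=1$, and $\omega(s)/s$ is nonincreasing. We write $v(s):=s\,\omega(s)$. Then $\omega$ is subadditive, $v$ is superadditive, $\omega(s)\ge\min\{s,1\}$, and

$$\omega(\lambda s)\le\lambda\omega(s),\qquad \lambda v(s)\le v(\lambda s)\le\lambda^2v(s)\qquad(\lambda\ge1).\tag{1}$$

The pair $(n,\omega)$ is *admissible* if $\omega(s)/s^\nu$ is nonincreasing for some $\nu\in(0,1]$ with $\nu<n-1$. Every modulus is admissible when $n\ge3$, and $s^\nu$ is admissible exactly when $n>1+\nu$.

The main result, Theorem 4.1, concerns bounded runs of the algorithm under Assumption 2.2. It gives a summability condition on the step lengths under which $\{T(x^t)\}$ converges and all accumulation points are stationary. For admissible $(n,\omega)$, both conclusions fail on some run whenever the condition fails. The step lengths need not be monotone or follow a power law. For Hölder moduli, Theorem 4.3 shows that no condition is needed in the remaining dimensions.

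The main work lies in the necessity proof. Its starting point is Whitney's function that is nonconstant on an arc of critical points [Whi35]; see also [Nor89]. Ríos-Zertuche [Rio22] used a fractal construction of this kind to obtain noncritical accumulation points of the subgradient method on a nonsmooth function. Here the function must have a prescribed degree of smoothness, and the step lengths are also prescribed. We attach small hills to a tree of critical points, at every scale, and construct the iterates backward in time.

## 2. The cost approximation algorithm.

**2.1. The iteration.** Given $x^t\in\operatorname{dom}u$ and a continuous monotone mapping $\Phi^t:\operatorname{dom}u\to\Re^n$, the algorithm stops if $x^t\in\Omega$. Otherwise it finds $y^t$ with

$$0\in\Phi^t(y^t)-\Phi^t(x^t)+\nabla f(x^t)+\partial u(y^t),\tag{2}$$

and sets $d^t:=y^t-x^t$ and $x^{t+1}:=x^t+\ell_td^t$. A *run* is an infinite sequence generated in this way.

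The choice $u\equiv0$, $\Phi^t(y)=y$ gives steepest descent. If $u$ is the indicator function of a compact convex set and $\Phi^t\equiv0$, we obtain the Frank–Wolfe method.

DEFINITION 2.1 (Rule D). *The step lengths satisfy $\ell_t\in(0,1]$, $\ell_t\to0$, and $\sum_t\ell_t=\infty$.*

**2.2. Conventions and assumptions.** Rule D is in force throughout. A *gauge* $\mu$ is either the zero function or an increasing homeomorphism of $[0,\infty)$.

*Assumption* 2.2 (runs of class $(\omega,\mu)$). There are constants $L,m>0$ such that the following hold.

1. $\|\nabla f(x)-\nabla f(z)\|\le L\omega(\|x-z\|)$ for $x,z\in\operatorname{dom}u$.
2. $[\Phi^t(y)-\Phi^t(x^t)]^{\rm T}(y-x^t)\ge m\|y-x^t\|\,\mu(\|y-x^t\|)$ for $y\in\operatorname{dom}u$ and all $t$. If $\mu\equiv0$, each $\Phi^t$ is the gradient of a convex function.
3. On each bounded subset of dom $u$ we have $\|\Phi^t(x)-\Phi^t(z)\|\le\vartheta(\|x-z\|)$ for all $t$, where $\vartheta$ is continuous and nondecreasing, $\vartheta(0)=0$, and $\vartheta$ may depend on the subset.
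4. The sequences $\{x^t\}$ and $\{y^t\}$ are bounded.

*Remark* 2.1. The hypotheses of [Pat98, Thm. 4.4(b)] imply Assumption 2.2 with $\omega(s)=s$ and $\mu(\rho)=\rho$. Only the boundedness of $\{y^t\}$ needs a comment. For a fixed pair $z$, $\xi\in\partial u(z)$, strong monotonicity and (2) give $m\|y^t-z\|\le\|\nabla f(x^t)+\xi+\Phi^t(z)-\Phi^t(x^t)\|$. □

For $K>0$ and $\ell\in(0,1]$, define

$$\rho_K(\ell):=\max\{\rho\in[0,1]\mid\mu(\rho)\le K\omega(\ell\rho)\},\qquad \varepsilon_K(\ell):=v\bigl(\ell\rho_K(\ell)\bigr).\tag{3}$$

For a suitable $K$, a multiple of $\varepsilon_K(\ell)$ will bound the increase of $T$ in a step of length $\ell$.

Section 3 analyzes the search directions and constructs a test function. Section 4 contains the convergence results, and section 5 specializes them and compares them with earlier ones.

## 3. Preliminaries.

**3.1. Analysis of the search directions.** In this subsection we fix a run of class $(\omega,\mu)$ and a number $R\ge1$ with $\|d^t\|\le R$ for all $t$. Put

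$$\Delta_t:=u(x^t)-u(y^t)-\nabla f(x^t)^{\rm T}d^t,\qquad \eta_t:=LR\,\omega(R\ell_t)\to0.$$

The sequence $\{T(x^t)\}$ is bounded below, because $u$ has an affine minorant and $f$ is bounded on bounded subsets of dom $u$.

LEMMA 3.1 (descent and stationarity).

(a) *We have $\Delta_t\ge m\|d^t\|\mu(\|d^t\|)$ and*

$$T(x^{t+1})-T(x^t)\le-\ell_t\Delta_t+Lv(\ell_t\|d^t\|)\le-\ell_t(\Delta_t-\eta_t).\tag{4}$$

(b) *If $x^t\to\bar x$ and $\Delta_t\to0$ along a subsequence, then $\bar x\in\Omega$ and $T(x^t)\to T(\bar x)$ along that subsequence.*

*Proof.* Let $\pi^t:=\Phi^t(y^t)-\Phi^t(x^t)$. By (2), $-\nabla f(x^t)-\pi^t\in\partial u(y^t)$. Hence, for $z\in\operatorname{dom}u$,

$$u(x^t)\le u(z)+\nabla f(x^t)^{\rm T}(z-x^t)+\Delta_t+(\pi^t)^{\rm T}(z-y^t).\tag{5}$$

(a) Taking $z=x^t$ gives $\Delta_t\ge(\pi^t)^{\rm T}d^t$, and the first claim follows. To obtain (4), add the inequalities

$$u(x^{t+1})-u(x^t)\le\ell_t[u(y^t)-u(x^t)],\qquad f(x^{t+1})-f(x^t)\le\ell_t\nabla f(x^t)^{\rm T}d^t+Lv(\ell_t\|d^t\|).$$

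(b) All limits are taken along the subsequence. By uniform continuity, $\nabla f(x^t)$ has a limit $\bar g$.

If $\mu\not\equiv0$, then $d^t\to0$ by (a), and so $\pi^t\to0$. If $\mu\equiv0$, cyclic monotonicity of $\Phi^t$ at the points $x^t,y^t,z$ gives

$$(\pi^t)^{\rm T}(z-y^t)\le[\Phi^t(z)-\Phi^t(x^t)]^{\rm T}(z-x^t).$$

In both cases (5) yields

$$u(\bar x)\le\limsup u(x^t)\le u(z)+\bar g^{\rm T}(z-\bar x)+\vartheta(\|z-\bar x\|)\|z-\bar x\|,$$

with one function $\vartheta$ for all $z$ in a given bounded subset of dom $u$.

Thus $\bar x\in\operatorname{dom}u$ and $\bar g=\nabla f(\bar x)$. The choice $z=\bar x$, together with lower semicontinuity, gives $u(x^t)\to u(\bar x)$. Finally, take $z=\bar x+\lambda(z^0-\bar x)$ with $z^0\in\operatorname{dom}u$, use the convexity of $u$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives $-\bar g\in\partial u(\bar x)$. □

The next lemma adapts a standard argument from stochastic approximation; compare [BHS05, DDKL20].

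LEMMA 3.2 (objective values).

(a) *If $\{T(x^t)\}$ converges, then every accumulation point of $\{x^t\}$ is in $\Omega$.*

(b) *If $\{T(x^t)\}$ does not converge, then $T(\Omega)$ has nonempty interior.*

*Proof.* (a) Suppose that $\bar x\notin\Omega$ is an accumulation point. By Lemma 3.1(b), there is $\delta>0$ such that $\Delta_t-\eta_t\ge\delta$ for all large $t$ with $\|x^t-\bar x\|\le2\delta$.

Take a large $s$ with $\|x^s-\bar x\|\le\delta$. By (4) and $\sum\ell_t=\infty$, the run leaves the ball of radius $2\delta$ about $\bar x$ at some first time $s'>s$. Then $R\sum_{s\le t<s'}\ell_t\ge\delta$, so $T(x^s)-T(x^{s'})\ge\delta^2/R$. Since $s$ can be arbitrarily large, this contradicts convergence.

(b) By (4) and the lower bound on the values, $\liminf\Delta_t=0$. Lemma 3.1(b) then shows that $\liminf T(x^t)$ is finite.

Let $\liminf T(x^t)<c<\limsup T(x^t)$. For infinitely many $t$ we have $T(x^t)\le c<T(x^{t+1})$. For these $t$, (4) gives $\Delta_t<\eta_t$ and $c-\eta_t\le T(x^t)\le c$. Applying Lemma 3.1(b) to a convergent subsequence gives $c\in T(\Omega)$. □

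**3.2. A test function.** We use the Whitney–Glaeser extension theorem in the following form [Gla58], [Ste70, Chap. VI]. Compact support is obtained by multiplying the extension by a smooth cutoff function.

LEMMA 3.3 (extension). *Let $S\subset\Re^n$ be bounded. Let $F:S\to\Re$ and $G:S\to\Re^n$ satisfy, for some $C$ and all $x,y\in S$,*

$$\|G(x)-G(y)\|\le C\omega(\|x-y\|),\qquad |F(y)-F(x)-G(x)^{\rm T}(y-x)|\le Cv(\|x-y\|).\tag{6}$$

*Then there is a compactly supported $C^1$ function on $\Re^n$ that has value $F$ and gradient $G$ on $S$, and whose gradient satisfies the first inequality of (6) on $\Re^n$ with some constant.*

Fix an admissible pair $(n,\omega)$ with exponent $\nu$. Below, $C$ denotes constants that depend only on $n$, $\omega$, and $\nu$. Write $x=(x_1,x')$, and let $e_1,e_2$ be the first two unit vectors.

The *spindle* of the segment $[0,\lambda e_1]$ is the set

$$\{x\mid\|x'\|\le\tfrac12\min\{x_1,\lambda-x_1\}\}.$$

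Spindles of other segments are defined by rigid motion. The diameter of a spindle equals the length of its segment.

A *hill* is a closed half-ball $H=\{x\in\Pi_H\mid\|x-P_H\|\le R_H\}$, where $\Pi_H$ is a closed half-space whose boundary contains the *apex* $P_H$.

*The two patterns.* Since $1+\nu<n$, there is an odd integer $M\ge3$ such that $M^n\ge b^{1+\nu}$, where $b:=10nM$. We define two simple paths from $0$ to $be_1$, made of unit edges of $\mathbb Z^n$.

- The *short* path is straight and has $b$ edges.
- The *long* path follows the axis to $(b/2-M)e_1$. It then visits every point of the box $(b/2-M)e_1+\{0,\dots,M-1\}^n$ once and ends at the opposite corner. This is possible because $M$ is odd: sweep successive layers in alternating directions. It takes one more step in the direction $e_1$, and continues along its own mirror image in the hyperplane $x_1=b/2$.

The long path has $N\ge M^n\ge b^{1+\nu}$ edges. To either path we attach two branches of three edges each:

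$$10e_1\to10e_1-2e_2\to11e_1-2e_2,\qquad 15e_1\to15e_1-2e_2\to14e_1-2e_2.$$

The two tips are the apexes of *twin hills* of radius 1, with half-spaces $\{x_1\ge11\}$ and $\{x_1\le14\}$, respectively. These half-spaces cover $\Re^n$. The resulting figures are the short and the long *pattern*. Their edges are oriented away from $0$.

*The base.* Let $V_0:=2e_1$. The *base* consists of an oriented path and one hill. The path has twelve unit edges in the $(x_1,x_2)$-plane and runs through

$$(2,0),\ (3,0),\ (3,3),\ (-1,3),\ (-1,0),\ (0,0).$$

The hill is the *great hill* $H_0:=\{x\mid x_1\ge0,\ \|x\|\le2\}$, with apex $0$.

The *cells* of a pattern, or of the base, are its hills and the spindles of its edges.

LEMMA 3.4 (separation).

(a) *All cells of a pattern lie in the spindle of $[0,be_1]$. Each of the points $0$ and $be_1$ lies in only one cell.*

(b) *Two cells of a pattern, or of the base, are either disjoint or meet in a single vertex $V$. In the latter case, all points $x$ of one cell and $y$ of the other satisfy*

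$$\|x-V\|+\|y-V\|\le C\|x-y\|.\tag{7}$$

*Proof.* (a) The inclusion is immediate for edges on the axis. The cells of the branches and the twin hills have $9\le x_1\le16$ and $\|x'\|\le3$. The remaining cells have $\|x'\|\le nM$ and $\min\{x_1,b-x_1\}\ge4nM$. Only the first edge has a cell containing $0$, and only the last has a cell containing $be_1$.

(b) Let $x$ lie in the spindle of a unit lattice edge without being one of its endpoints. The coordinate of $x$ along the edge is strictly farther from $\mathbb Z$ than every other coordinate, and those are within $1/4$ of $\mathbb Z$. So $x$ determines the edge. Hence distinct spindles meet only at common endpoints.

The twin hills lie in $\{x_2\le-1\}$ and in the slabs $11\le x_1\le12$ and $13\le x_1\le14$. Each therefore meets only one other cell, and only at its apex. The great hill meets only the first and last spindles of the base, at $V_0$ and $0$, respectively.

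At a meeting point $V$, the two cells lie in closed cones with vertex $V$ that have no other common point. These are either two cones of half-angle $\arctan\frac12$ whose axes form an angle of at least $\pi/2$, or one such cone and the opposite half-space. This gives (7). □

*The tree.* The edges of the base form generation 0, and we put $w_0:=1$. For $k\ge1$, replace every edge of generation $k-1$ by a similar copy of a pattern, sending $0$ to its tail and $be_1$ to its head. The new edges form generation $k$. They and the radii of the new hills have length $b^{-k}$. All earlier hills are kept.

If $w_{k-1}/b\le v(b^{-k})$, use the short pattern and put $w_k:=w_{k-1}/b$. Otherwise use the long pattern and put $w_k:=w_{k-1}/N$. Then

$$(b/N)\,v(b^{-k})\le w_k\le v(b^{-k}).\tag{8}$$

This follows by induction. For the short pattern, the upper bound is the selection rule and the lower bound follows from $v(b^{1-k})\ge bv(b^{-k})$. For the long pattern, the lower bound follows from the selection rule and the upper bound from $v(b^{1-k})\le b^{1+\nu}v(b^{-k})\le Nv(b^{-k})$.

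By Lemma 3.4, the edges of generation $k$ form a tree rooted at $V_0$. Define the *height* $a(V)$ of a vertex as $w_k$ times the number of edges between $V_0$ and $V$. This value does not change in later generations. We have $a(V_0)=0$ and $a(0)=12$.

For an edge $E$, let $S(E)$ be the union of its endpoints and of all vertices and hills arising from $E$ in later generations. This set lies in the spindle of $E$. The tips of a pattern are at most $18\le b$ edges from its root. By induction, therefore,

$$a(\text{tail of }E)\le a(V)\le a(\text{head of }E)\qquad\text{for all vertices }V\in S(E).\tag{9}$$

Finally, give each hill a slope profile $\psi_H$ on $[0,R_H]$. For $H\ne H_0$, let $\psi_H:=\omega$. For the great hill, let

$$\psi_{H_0}(z):=\kappa\,\omega(\min\{z,2-z\}),\qquad \kappa:=6\Big/\int_0^1\omega\ \ge\ 1.$$

Then $\int_0^2\psi_{H_0}=12$, and every hill satisfies

$$\psi_H(z)\ge\omega(r)\qquad\text{whenever }0\le r\le z\le R_H-r.\tag{10}$$

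LEMMA 3.5 (the test function). *There is a compactly supported $f_\omega\in C^1(\Re^n)$ with $\|\nabla f_\omega(x)-\nabla f_\omega(y)\|\le C\omega(\|x-y\|)$ that has the following properties. At every vertex, $f_\omega(V)=a(V)$ and $\nabla f_\omega(V)=0$. At every point $x$ of a hill $H$ with $z:=\|x-P_H\|>0$,*

$$f_\omega(x)=a(P_H)-\int_0^z\psi_H,\qquad \nabla f_\omega(x)=-\psi_H(z)\,\frac{x-P_H}{z}.$$

*Proof.* Let $S$ be the union of all vertices and hills, and let $F$ and $G$ be the prescribed values and gradients. They are well defined, since cells meet only at vertices and the prescriptions agree there. We verify (6).

*Step 1: two points of one hill.* Translate the apex to $0$. Let $0<\|y\|\le\|x\|$; the case $y=0$ is immediate. Then

$$\|G(x)-G(y)\|\le\bigl|\psi_H(\|x\|)-\psi_H(\|y\|)\bigr|+2\psi_H(\|y\|)\frac{\|x-y\|}{\|x\|}\le C\omega(\|x-y\|).$$

Here we used the subadditivity of $\omega$, the bounds $\psi_H\le\kappa\omega$ and $\|x-y\|\le2\|x\|$, and the monotonicity of $\omega(s)/s$. Hills are convex, so integration gives the second inequality of (6).

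*Step 2: estimates at a vertex.* If $E$ has generation $k$, then (8) and (9) give

$$|F(x)-F(y)|\le2v(b^{-k}),\qquad\|G(x)\|\le\omega(b^{-k})\qquad(x,y\in S(E)).\tag{11}$$

We claim that, for $x\in S(E)$ and an endpoint $V$ of $E$,

$$|F(x)-a(V)|\le Cv(\|x-V\|),\qquad\|G(x)\|\le C\omega(\|x-V\|).\tag{12}$$

Assume $x\ne V$. The edge $E$ and its descendants with endpoint $V$ form a chain. Let $E'$, of generation $j$, be the last member of the chain with $x\in S(E')$. By Lemma 3.4(a), $x$ lies in a cell of the pattern replacing $E'$ that does not contain $V$. There are only two patterns, so $\|x-V\|\ge b^{-j}/C$. Now (11) and (1) give (12).

The estimate (12) also holds, directly from the formulas, if $x\in H$ and $V=P_H$, or if $x\in H_0$ and $V=V_0$.

*Step 3: arbitrary distinct points $x,y\in S$.* The *parts* of the base, or of a copy of a pattern, are its hills and the sets $S(E)$ of its edges. Start with the base. As long as $x$ and $y$ lie in a common part $S(E)$, pass to the pattern replacing $E$. This process stops, because the diameters tend to zero.

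If $x$ and $y$ then lie in one hill, Step 1 applies. Otherwise they lie in different parts of a figure whose edges have some generation $k$. We claim that

$$|F(x)-F(y)|\le Cv(\|x-y\|),\qquad\|G(x)\|+\|G(y)\|\le C\omega(\|x-y\|).$$

If the two cells are disjoint, then $\|x-y\|\ge b^{-k}/C$. The claim follows from (11) for the parent edge, or from the boundedness of $F$ and $G$ if $k=0$. If the cells meet at $V$, it follows from (7) and (12).

The claim implies (6), and Lemma 3.3 completes the proof. □

## 4. Convergence results.

**4.1. The exact condition.**

THEOREM 4.1 (convergence under Rule D). *Fix a dimension $n$, a modulus $\omega$, a gauge $\mu$, and step lengths satisfying Rule D. Consider the following statements.*

(i) *$\sum_t\varepsilon_K(\ell_t)<\infty$ for every $K>0$.*

(ii) *For every run of class $(\omega,\mu)$ in $\Re^n$ with these step lengths, $\{T(x^t)\}$ converges.*

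(iii) *For every such run, all accumulation points of $\{x^t\}$ are in $\Omega$.*

*Then* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). *If $(n,\omega)$ is admissible, in particular if $n\ge3$, the three statements are equivalent.*

*Proof of* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). Suppose that $T(x^{t+1})>T(x^t)$. By Lemma 3.1(a), $m\mu(\|d^t\|)\le L\omega(\ell_t\|d^t\|)$. Put $\rho:=\|d^t\|/R\le1$ and $K:=LR/m$. By (1), $\mu(\rho)\le K\omega(\ell_t\rho)$, so $\rho\le\rho_K(\ell_t)$. Hence

$$T(x^{t+1})-T(x^t)\le Lv(R\ell_t\rho)\le LR^2\varepsilon_K(\ell_t).$$

Under (i), the increases of $\{T(x^t)\}$ are therefore summable. The sequence is bounded below, so it converges. Lemma 3.2(a) gives (iii). □

The implication (iii) $\Rightarrow$ (i) is proved in the next subsection.

**4.2. Necessity.** Let $B:=8b^2$.

THEOREM 4.2 (a counterexample for all step lengths). *Let $(n,\omega)$ be admissible and $\mu\not\equiv0$. Suppose that Rule D holds and that $\sum_t\varepsilon_K(\ell_t)=\infty$ for some $K>0$. Take*

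$$u\equiv0,\qquad f:=BKf_\omega,\qquad\Phi^t(y):=\nabla_y\int_0^{\|y-x^t\|}\mu.$$

*Then some starting point generates a run of class $(\omega,\mu)$ that accumulates at every point of the segment $[0,V_0]$. No point of this segment other than its endpoints is stationary, and $\{T(x^t)\}$ does not converge.*

The function $f_\omega$ depends neither on $\mu$ nor on the step lengths. For $\mu(\rho)=\rho$, the method is steepest descent.

*Proof.* The iteration is $x^{t+1}=x^t+\ell_td(x^t)$, where

$$d(x):=-\mu^{-1}(\|\nabla f(x)\|)\,\frac{\nabla f(x)}{\|\nabla f(x)\|},$$

and $d(x):=0$ at stationary points. The mapping $d$ is continuous and bounded; let $\bar d:=\max\|d\|$. Put

$$r_t:=\ell_t\rho_K(\ell_t)/B\le\ell_t/B.$$

By (1), $\sum_tv(r_t)=\infty$.

*Step 1: preimages in a hill.* Fix $t$, and write $\ell=\ell_t$ and $r=r_t$. Suppose that a hill $H$, a point $x^+$, and a number $\zeta$ satisfy

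$$x^+\in\Pi_H,\qquad r\le\zeta\le R_H-r,\qquad\|x^+-P_H\|\le\zeta+Br.\tag{13}$$

We claim that there is $x\in H\cap[P_H,x^+]$ with $\|x-P_H\|\le\zeta$ and $x+\ell d(x)=x^+$.

On $H$, the iteration moves points radially away from the apex. It takes the distance $z$ to

$$h(z):=z+\ell\mu^{-1}(BK\psi_H(z)).$$

By (10), (1), and (3),

$$BK\psi_H(\zeta)\ge BK\omega(r)\ge K\omega(Br)\ge\mu(\rho_K(\ell)).$$

Thus $h(\zeta)\ge\zeta+Br$, while $h(0)=0$. The intermediate value theorem proves the claim.

*Step 2: one step backward.* A *state* is a point $x$ together with a hill $H$ containing it. Its potential is

$$W:=Na(P_H)+v(\|x-P_H\|)\in[0,12N+4].$$

Given a state $(x^+,H)$, put $z:=\|x^+-P_H\|$. We choose a preceding state in one of three ways.

(A) *Suppose that $z\ge2r$.* Apply Step 1 to $H$ with $\zeta=z-r$. Since $v$ is superadditive, the potential of the preceding state is smaller by at least $v(r)$.

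If instead $z<2r$, choose $k\ge0$ with $b^{-k-2}<2r\le b^{-k-1}$. Choose an edge $E$ of generation $k$ with $P_H\in S(E)$.

(B) *Suppose that at least two edges precede $E$ on the path from $V_0$.* Let $E''$ be the edge two places before $E$. The twin hills of the pattern replacing $E''$ have radius $b^{-k-1}\ge2r$. One of them, say $H'$, has $x^+$ in its half-space. Moreover,

$$\|x^+-P_{H'}\|\le2r+3b^{-k}\le Br.$$

Apply Step 1 to $H'$ with $\zeta=r$. By (9), $a(P_{H'})\le a(P_H)-w_k$. By (8), the potential of the preceding state is therefore smaller by at least

$$Nw_k-v(r)\ge b\,v(b^{-k})-v(r)\ge v(r).$$

(C) *Suppose that at most one edge precedes $E$.* Then

$$\|x^+-V_0\|\le2r+2b^{-k}\le(B-1)r\le\ell\le1.$$

So (13) holds for the great hill with $\zeta=2-r$, and we apply Step 1 to it. We call this case a *reset*.

*Step 3: finite backward orbits.* Choose $0=t_0<t_1<\cdots$ such that

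$$\sum_{t_j\le t<t_{j+1}}v(r_t)>12N+4\qquad\text{for every }j.$$

For a terminal time $\tau$, start from the state $(e_1,H_0)$ and use Step 2 to construct $x^\tau,x^{\tau-1},\dots,x^0$. Cases (A) and (B) lower the potential by at least $v(r_t)$. Hence every block $[t_j,t_{j+1})$ with $t_{j+1}\le\tau$ contains a reset.

Let $t_{j+2}\le\tau$ and $\lambda_j:=\sup_{t\ge t_j}\ell_t$. Choose a time $i\in[t_{j+1},t_{j+2})$ at which $x^i$ is obtained from $x^{i+1}$ by a reset. Let $i'$ be the largest time below $i$ at which case (A) is not used. The preceding block contains a reset, so $i'\ge t_j$.

The points $x^{i'+1},\dots,x^i$ belong to the great hill and lie on the segment $[0,x^{i+1}]$. We also have

$$\|x^{i'+1}\|<2r_{i'}\le\lambda_j,\qquad\|x^{i+1}-V_0\|\le\lambda_j,$$

and consecutive points among $x^{i'+1},\dots,x^{i+1}$ are at most $\bar d\lambda_j$ apart. Consequently,

$$\min_{t_j\le t\le t_{j+2}}\|x^t-x\|\le(2+\bar d)\lambda_j\qquad\text{for every }x\in[0,V_0].\tag{14}$$

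*Step 4: the limit.* All these finite orbits lie in one bounded set. Let $\tau\to\infty$ along a subsequence on which their starting points converge. Each iterate is a continuous function of the starting point. The orbit of the limit point is therefore bounded and satisfies (14) for every $j$. Since $\lambda_j\to0$, it accumulates at every point of $[0,V_0]$.

No iterate is stationary, since the orbit would otherwise be eventually constant. Assumption 2.2 holds with $m=1$; for item 3, note that the $\Phi^t$ are translates of one continuous mapping by the bounded vectors $x^t$. The remaining assertions follow from Lemma 3.5, since $f_\omega(0)=12$, $f_\omega(V_0)=0$, and $\psi_{H_0}>0$ on $(0,2)$. □

*Proof of* (iii) $\Rightarrow$ (i) *in Theorem* 4.1. Suppose that (i) fails. If $\mu\not\equiv0$, Theorem 4.2 shows that (iii) fails.

If $\mu\equiv0$, then $\varepsilon_K=v$, so $\sum v(\ell_t)=\infty$. Define

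$$\sigma_t:=\Bigl(1+\sum_{s\le t}v(\ell_s)\Bigr)^{-1/2},\qquad c_t:=2^{-t}\min_{s\le t}\omega(\ell_s\sigma_s),\qquad\tilde\mu(\rho):=\sum_{t\ge1}c_t\max\{\rho-\sigma_t,0\}.$$

Since $\sigma_t\downarrow0$, the function $\tilde\mu$ is a nonzero gauge. It satisfies

$$\tilde\mu(\sigma_s)\le\sum_{t>s}c_t\le\omega(\ell_s\sigma_s).$$

For this gauge, therefore, $\varepsilon_1(\ell_s)\ge v(\ell_s\sigma_s)\ge\sigma_s^2v(\ell_s)$. The sum of these numbers diverges by the Abel–Dini theorem. Theorem 4.2 now gives a run with a nonstationary accumulation point. Its mappings are gradients of convex functions, so the run is also of class $(\omega,0)$. □

**4.3. Low dimensions.**

THEOREM 4.3 (cases needing no condition). *Suppose that $n=1$, or that $n=2$ and $\omega(s)=s$. Then statements* (ii) *and* (iii) *of Theorem* 4.1 *hold for every gauge and all step lengths satisfying Rule D.*

*Proof.* Let $x,z\in\Omega$. Since $-\nabla f(x)\in\partial u(x)$, we have $T(z)\ge T(x)-Lv(\|z-x\|)$, and the same holds with $x$ and $z$ interchanged. Thus $F=T$ and $G=0$ satisfy (6) on every bounded part of $\Omega$. By Lemma 3.3, the values of $T$ on that part are critical values of a $C^1$ function whose gradient has modulus $C\omega$.

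For $n=1$, these values form a null set by Sard's theorem. For $n=2$, they form a null set by Bates's theorem that a function on $\Re^2$ with a Lipschitz gradient has a null set of critical values [Bat93]. Hence $T(\Omega)$ has empty interior, and Lemma 3.2 applies. □

**4.4. The Frank–Wolfe method.** For $\mu\equiv0$, condition (i) reads $\sum\ell_t\omega(\ell_t)<\infty$. It is therefore sufficient for the Frank–Wolfe method on any compact convex set. The counterexample above uses nonzero mappings $\Phi^t$. At the cost of one more variable, we obtain one for the Frank–Wolfe method itself.

THEOREM 4.4 (necessity for the Frank–Wolfe method). *Let $(n,\omega)$ be admissible, and let $X$ be the ball of radius $8$ about the origin of $\Re^{n+1}$. Suppose that Rule D holds and that $\sum\ell_t\omega(\ell_t)=\infty$. Then there is a function $f$ whose gradient has modulus $L\omega$, for some $L$, such that a Frank–Wolfe run for $f$ on $X$ has a nonstationary accumulation point. Every subproblem of this run has a unique solution.*

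*Proof. Step 1: a loop.* In each generation, consider the path of the tree from $V_0$ to $0$, parametrized by height. The spindles of its edges are nested from one generation to the next. These paths therefore converge to a continuous curve $\gamma:[0,12]\to\Re^n$. By Lemma 3.5 and continuity, $f_\omega(\gamma(\theta))=\theta$ and $\nabla f_\omega(\gamma(\theta))=0$.

Define a 14-periodic curve by $\Gamma(\theta):=\gamma(\theta)$ on $[0,12]$ and $\Gamma(\theta):=(\theta-12)e_1$ on $[12,14]$. By Lemma 3.4, it is a simple closed curve, and $\|\Gamma\|<5$.

If $|\theta-\theta'|\le w_k$, then $\|\Gamma(\theta)-\Gamma(\theta')\|\le3b^{-k}$. Given $\ell\in(0,1]$, choose $k$ with $3b^{-k}<\ell\le3b^{1-k}$. Then (8) and (1) give

$$\|\Gamma(\theta)-\Gamma(\theta')\|\ge\ell\quad\Longrightarrow\quad|\theta-\theta'|\ge v(\ell)/(9bN).\tag{15}$$

Let $J$ be the open segment from $\frac12e_1$ to $\frac32e_1$. Choose a smooth function $\chi$ whose derivative is positive on the interval $f_\omega(J)$ and zero elsewhere. For $(\xi,s)\in\Re^n\times\Re$, put $g(\xi,s):=\chi(f_\omega(\xi))$. The gradient of $g$ has modulus $C\omega$. For $\xi$ on the loop, it is a negative multiple of $(e_1,0)$ if $\xi\in J$, and zero otherwise.

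*Step 2: the iterates.* We construct points $x^t=(\xi^t,s_t)$ and $y^t\in\partial X$ with $x^{t+1}=(1-\ell_t)x^t+\ell_ty^t$.

Begin at $x^0=(0,3)$. In an initial phase, take

$$y^t=\bigl(\pm(64-\beta_t^2)^{1/2}e_1,\ \beta_t\bigr),\qquad\beta_t:=1+2^{-t},$$

with the plus sign exactly when $\xi_1^t<1$. Then $s_t>\beta_t$, and $s_t$ is strictly decreasing. If this phase were continued indefinitely, Rule D would give $\xi^t\to e_1$. We end it at a time $t^*$ such that $\xi^{t^*}\in J$ and $\ell_t<1/16$ for all $t\ge t^*$.

From then on we maintain $\xi^t=\Gamma(\theta_t)$, with $\theta_t$ increasing, and $0<s_t\le3$. In particular, $\|x^t\|<6$.

- If $\xi^t\in J$, take $y^t=(8e_1,0)$. Then $\xi^t$ advances along $[0,V_0]$ by a distance between $\ell_t$ and $8\ell_t$, and $s_{t+1}=(1-\ell_t)s_t$.
- If $\xi^t\notin J$, put $s_{t+1}=s_t$. Let $\theta_{t+1}$ be the first $\theta>\theta_t$ for which $(\Gamma(\theta),s_t)$ lies on the boundary of the ball $(1-\ell_t)x^t+\ell_tX$. This determines $y^t\in\partial X$.

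In the second case, the ball contains $x^t$ in its interior and has diameter $16\ell_t<1$. So $\theta_{t+1}$ exists, and the step does not pass over the whole of $J$. The step has length $\ell_t\|y^t-x^t\|\ge\ell_t$.

By (15), $\theta_t\to\infty$. In every lap some iterate has $\xi^t\in J$, and $s_t$ decreases strictly at such iterates. Hence $s_t$ decreases to a limit $\bar s$ that it never reaches, and each value of $s_t$ occurs only finitely often. Iterates with the same value of $s_t$ are distinct, since they lie on less than one lap of a simple curve.

It follows that each $x^t$ has a neighborhood that contains no other iterate and does not meet the hyperplane $\{s=\bar s\}$. Also, $(e_1,\bar s)$ is an accumulation point, because every lap has an iterate with $\|\xi^t-e_1\|\le16\ell_t$.

*Step 3: the objective.* We add to $g$ smooth functions $\phi_t$ supported in these neighborhoods.

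- For $t<t^*$, choose $\phi_t$ with $\nabla\phi_t(x^t)=-y^t-\nabla g(x^t)$.
- For $t\ge t^*$ with $\xi^t\in J$, put $\phi_t:=0$.
- For the remaining $t$, choose $\nabla\phi_t(x^t)$ to be a negative multiple of $y^t$, so small that $\|\phi_t\|_{C^2}\le2^{-t}$.

The gradient of $f:=g+\sum_t\phi_t$ has modulus $L\omega$ for some $L$. At each $x^t$ it is a negative multiple of $y^t$. Thus $y^t$ is the unique solution of the Frank–Wolfe subproblem, and $x^t\ne y^t$ is not stationary. At the interior point $(e_1,\bar s)$ of $X$, we have $\nabla f=\nabla g\ne0$. □

## 5. Applications of the convergence analysis.

**5.1. Explicit step length conditions.**

COROLLARY 5.1 (explicit forms). *Under Rule D, condition* (i) *of Theorem* 4.1 *takes the forms in Table* 1. *In the three Hölder rows, statements* (ii) *and* (iii) *hold without any condition if $n\le1+\nu$.*

TABLE 1. *Conditions for runs of class $(\omega,\mu)$. Each is sufficient in every dimension.*

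| $\omega(s)$ | $\mu(\rho)$ | Condition | Necessary if |
|---|---|---|---|
| $s$ | $\rho$ | none | — |
| $s^\nu$, $0<\nu<1$ | $\rho$ | $\sum\ell_t^{(1+\nu)/(1-\nu)}<\infty$ | $n\ge2$ |
| $s^\nu$, $0<\nu\le1$ | $\rho^{p-1}$, $p>1+\nu$ | $\sum\ell_t^{(1+\nu)(p-1)/(p-1-\nu)}<\infty$ | $n>1+\nu$ |
| $s^\nu$, $0<\nu\le1$ | $0$ | $\sum\ell_t^{1+\nu}<\infty$ | $n>1+\nu$ |
| $s\log(e/s)$ for $s\le1$, and $1$ for $s>1$ | $\rho$ | $\sum e^{-c/\ell_t}<\infty$ for all $c>0$ | $n\ge3$ |

*Proof.* For small $\ell$, the quantity $\ell\rho_K(\ell)$ equals, in the order of the rows,

$$0,\qquad(K\ell)^{1/(1-\nu)},\qquad(K\ell^{p-1})^{1/(p-1-\nu)},\qquad\ell,\qquad e^{1-1/(K\ell)}.$$

Substitute these values in (3), and apply Theorems 4.1 and 4.3. □

In the second row the condition does not involve $K$. We may therefore take $K=1/B$ in Theorem 4.2, so that the single function $f_\omega$ on $\Re^2$ serves for every sequence violating the condition.

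COROLLARY 5.2 (continuous gradients). *For every sequence satisfying Rule D, there is a compactly supported $f\in C^1(\Re^2)$ on which steepest descent has a bounded run with a nonstationary accumulation point.*

*Proof.* Put $\sigma_t:=(1+\sum_{s\le t}\ell_s)^{-1/2}$ and

$$\omega(s):=\max\Bigl\{\sqrt s,\ \sup_t\,\sigma_t\min\bigl\{1,\sqrt{s/(\ell_t\sigma_t)}\bigr\}\Bigr\}.$$

The function $\omega$ is nondecreasing, and $\omega(s)/\sqrt s$ is nonincreasing. It is continuous at $0$ because $\sigma_t\to0$. Hence $\omega$ is a modulus and $(2,\omega)$ is admissible.

For $\mu(\rho)=\rho$, the inequality $\omega(\ell_t\sigma_t)\ge\sigma_t$ gives $\varepsilon_1(\ell_t)\ge\ell_t\sigma_t^2$. These numbers have a divergent sum, so Theorem 4.2 applies. □

**5.2. Comparison with existing results.**

**Application 1** (Lipschitz gradients). By Remark 2.1 and the first row of Table 1, "at least one accumulation point" in [Pat98, Thm. 4.4(b)] can be replaced by "every accumulation point," with no further hypothesis. Results of this type are known for gradient methods [BeT00] and for strongly convex approximations over convex sets [SFS14]. Theorem 4.1 also covers nonsymmetric mappings, a general convex term $u$, and weaker continuity and monotonicity.

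**Application 2** (Hölder gradients). The condition $\sum\ell_t^{1+\nu}<\infty$ is used for stochastic gradient methods in [LHLT20]. For deterministic steepest descent with $\ell_t$ proportional to $t^{-\alpha}$, the sufficiency of $(1-\nu)/(1+\nu)<\alpha\le1$ is recorded in [AhH26, App. B], under a one-sided Hölder condition. We do not claim this exponent as new.

The new assertion is the converse, for which we know no earlier result. Theorem 4.2 shows that the exponent cannot be improved, that the endpoint $\alpha=(1-\nu)/(1+\nu)$ fails, and that no irregular sequence with a divergent series escapes failure. Its steepest descent example satisfies every hypothesis of [Pat98, Thm. 4.4(b)] except the Lipschitz continuity of $\nabla f$.

**Application 3** (the Frank–Wolfe method). For Lipschitz gradients, the sufficiency of $\sum\ell_t^2<\infty$ follows from the usual descent inequality. Theorem 4.4 shows that it is necessary from dimension four on, even on a ball. The examples in [BCP24] concern a different phenomenon. There the objective is convex, and the iterates fail to converge although all accumulation points are optimal.

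**Application 4** (continuous gradients). With an Armijo line search, continuity of $\nabla f$ suffices for stationarity under the hypotheses of [Pat98, Thm. 4.3]. With predetermined steps, the results of [BHS05, DDKL20] use a Sard-type hypothesis, and [LaS25] obtains convergence of the iterates for steps of order $1/t$ under a definability hypothesis. The example in [Rio22] shows that stationarity can fail for nonsmooth functions. Corollary 5.2 shows that it can fail for $C^1$ functions, and for every choice of steps under Rule D, including $\ell_t=1/(t+1)$.

**5.3. Concluding remarks.** For Hölder moduli, Theorems 4.1 and 4.3 settle every dimension, every gauge, and every sequence satisfying Rule D. For other moduli they settle all dimensions except two, where inadmissible moduli such as $s\log(e/s)$ remain open.

Two further limitations should be stated. The counterexample for the Frank–Wolfe method uses one more dimension than that for the general class, and we have not decided whether this is needed. Also, the counterexamples use specially chosen starting points, and we make no claim about the measure of the set of such points.
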